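# Sharp Worst-Case Bounds on the Limit Weights of Online Gradient Method with Penalty for Logistic BP Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** A squared penalty is added to the error of a BP network in order to keep the weights small. If the penalized error decreases during training, the weights are $O(\mu^{-1/2})$ for a fixed initial value, where $\mu$ is the penalty parameter per sample. We determine what remains of this estimate without monotonicity. For logistic networks of bounded width with targets in $[0,1]$, the weights lying $l$ layers below the output weights are asymptotically $O(\mu^{-e_l})$, where $e_l=\frac12(\frac32)^l$. Our main result is that all these exponents are attained. For networks of width three without biases, every depth and every $\mu$ below an absolute constant, we construct a training set with a nondegenerate local minimizer of this size. Thus the sharp exponent for one hidden layer is $3/4$, and under a fixed small penalty per sample the limit weights can be doubly exponential in the depth. With suitably chosen and ordered samples and suitable learning rates, the online method reaches such a minimizer from initial weights of polynomial size.

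**Key words:** online gradient method, penalty, boundedness, lower bound, local minimum

**2000 MR subject classification:** 92B20, 68T05

## 1 Introduction

The squared penalty, or weight decay, is the standard device for controlling the weights of a BP network. Shao, Wu and Liu [1] studied it for the online gradient method with penalty and a fixed order of samples (OGM-PF), on networks with one hidden layer. They assume bounded output weights and restrict the learning rates, and they prove that the total error $E$ decreases from epoch to epoch. With $J$ samples and penalty parameter $\lambda=\mu J$, this gives

$$\|W^{nJ}\|^2\le \frac{E(W^0)}{\lambda}\le \|W^0\|^2+\frac1{2\mu} \tag{1.1}$$

when outputs and targets lie in $[0,1]$ (see (5.13) of [1], and [2] for stochastic inputs).

Boundedness itself does not require monotonicity: the penalty alone ensures it (see [3], [4] and the review [5]). However, bounding the length of the gradient one layer at a time gives only the orders $\mu^{-1}$ for the output weights and $\mu^{-2}$ for the hidden weights. It is natural to ask whether the order $\mu^{-1/2}$ in (1.1) holds for every run, at least in the limit. It does hold for global minimizers, at any depth.

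We show that it does not, and we find the correct worst-case order for logistic networks of width three and any depth. Counting layers from the output, the exponents are

$$\tfrac12,\quad \tfrac34,\quad \tfrac98,\quad \tfrac{27}{16},\quad\cdots.$$

The upper bound is a short refinement of the layer-by-layer argument. The main work is the matching example, whose constants do not depend on the depth. We know of no earlier lower bound of this kind. Suboptimal local minima of sigmoid networks are constructed in [6] and [7], and weight decay is shown in [8] to create a bad minimum at the origin. Those results do not address how large a penalized local minimizer can be.

Three ideas are borrowed. Targets are chosen to make a prescribed point a local minimizer, as in [7]. Functions are separated by their complex singularities, as in [9]. Samples are selected greedily to steer the iteration, as in iterative machine teaching [10] (see also [11]).

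Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\circ$ is the componentwise product. The letter $C$ and the symbol $O(\cdot)$ in Lemmas 5.2–5.4 refer to absolute constants.

Section 2 describes the algorithm and Section 3 states the theorems. Section 4 presents the example. The lemmas and proofs are collected in the Appendix.

## 2 Online Gradient Method with Penalty

Let $g(t)=1/(1+e^{-t})$, applied to vectors componentwise. Since $g'(t)=1/(2+2\cosh t)$, we have

$$|g''(t)|\le g'(t)\le \frac1{4+t^2},\qquad |t|\,g'(t)\le\frac14. \tag{2.1}$$

Consider a network with $D\ge1$ hidden layers and one output unit. As in [1], there are no biases. We number the weight matrices $W=(W_0,\cdots,W_D)$ from the output, so that $W_0$ is a row vector. For an input $\xi$, put

$$x_{D+1}=\xi,\qquad z_l=W_lx_{l+1},\qquad x_l=g(z_l),\qquad l=D,\cdots,0. \tag{2.2}$$

The output is $\zeta(W,\xi)=x_0$. The network of [1] is the case $D=1$.

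For training samples $\{\xi^j,O^j\}_{j=1}^J$ and $\lambda=\mu J>0$, the total error is

$$E(W)=\sum_{j=1}^Jf_{\xi^j,O^j}(W),\qquad f_{\xi,O}(W)=\frac12\big(O-\zeta(W,\xi)\big)^2+\mu\|W\|^2. \tag{2.3}$$

With $\eta_0\in(0,1]$ and $\beta>0$, OGM-PF is the iteration

$$W^{nJ+j}=W^{nJ+j-1}-\eta_n\nabla f_{\xi^j,O^j}(W^{nJ+j-1}),\qquad \frac1{\eta_n}=\frac1{\eta_0}+\beta n. \tag{2.4}$$

Our exponents are

$$e_l=\frac12\Big(\frac32\Big)^l,\qquad\text{which satisfy}\qquad 2e_l=1+\sum_{i<l}e_i. \tag{2.5}$$

## 3 Main Theorems

We use one assumption for the upper bound and another for the lower bounds.

(B1) Each hidden layer has at most $q$ units, and all targets lie in $[0,1]$.

(B2) There are three inputs and three units in each hidden layer, and $0<\mu\le\kappa$. Here $\kappa\in(0,1)$ is an absolute constant fixed in the Appendix.

A training set is called *binary* if its inputs lie in $(0,1)^3$ and its targets in $\{0,1\}$. An input may be repeated, with either target. A local minimizer is *nondegenerate* if the Hessian there is positive definite.

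**Theorem 3.1** (Upper bound) *Assume* (B1). *For every initial value and all $\eta_0,\beta$, the iteration* (2.4) *satisfies*

$$\limsup_{k\to\infty}\|W_l^k\|\le 4\Big(\frac{\sqrt q}{128\mu}\Big)^{e_l},\qquad l=0,\cdots,D. \tag{3.1}$$

*The same bound holds at every stationary point of $E$.*

**Theorem 3.2** (Sharpness) *Assume* (B2). *There is a binary training set, depending on $D$ and $\mu$, for which $E$ has a nondegenerate local minimizer $W^*$ with*

$$\|W_l^*\|\ge\Big(\frac\kappa\mu\Big)^{e_l},\qquad l=0,\cdots,D. \tag{3.2}$$

*For all $W^0$ in a neighborhood of $W^*$, all sufficiently small $\eta_0$ and all $\beta>0$, the iteration* (2.4) *converges to $W^*$.*

**Theorem 3.3** (Reachability) *Assume* (B2). *There is an initial value $W^0$, independent of $\mu$ and with entries bounded by $CD^2$, with the following property. For every sufficiently small $\eta_0$ there is an ordered binary training set such that, for all sufficiently large $\beta$, the iteration* (2.4) *converges to a nondegenerate local minimizer satisfying* (3.2). *Along this run,*

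$$\lim_{k\to\infty}\frac{E(W^k)}{E(W^0)}\ge\frac{\mu}{CD^5}\Big(\frac\kappa\mu\Big)^{(3/2)^D}, \tag{3.3}$$

*where $C$ is an absolute constant.*

**Remark 3.1** For $D=1$, the hidden weights in Theorem 3.3 end at order $\mu^{-3/4}$. The total error ends above its initial value by a factor of order at least $\mu^{-1/2}$. The run converges, so assumptions (A1) and (A2) of [1] hold. Hence the learning rate condition (A3) of [1] cannot be dropped from (1.1), even in the limit and up to a constant factor. There is no conflict with [1], because (A3) restricts $\eta_0$ and $\beta$ in terms of the training set.

**Remark 3.2** With $\mu=\kappa/2$ fixed, (3.2) gives $\|W_D^*\|^2\ge2^{(3/2)^D}$ for every $D$. In contrast, every global minimizer satisfies $\|W\|^2\le E(0)/\lambda\le1/(8\mu)$.

**Remark 3.3** Nondegenerate minimizers persist under small changes of the data, so the inputs in Theorem 3.2 can be made distinct. If targets in $(0,1)$ are allowed, its proof needs only $J=4^{D+2}-4$ samples, whatever $\mu$ is. We do not claim that the dependence on $q$ in (3.1) is sharp.

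## 4 The Example

For $x=(x^{(1)},x^{(2)},x^{(3)})\in\mathbf R^3$, define the independent linear forms

$$A(x)=4x^{(1)}-2x^{(2)}-2x^{(3)},\qquad B(x)=x^{(2)}-x^{(3)},\qquad M(x)=x^{(2)}+x^{(3)},$$

and let $Tx=(A(x),B(x),-2B(x))$. Given scales $R=(R_0,\cdots,R_D)$, let $W(R)$ be the network

$$W_0=R_0(4,-2,-2),\qquad W_l=R_lT=R_l\begin{pmatrix}4&-2&-2\\0&1&-1\\0&-2&2\end{pmatrix},\quad 1\le l\le D. \tag{4.1}$$

Put $P_0=1$ and $P_l=R_0\cdots R_{l-1}$. We call $R$ *admissible* if $R_l\ge L(l+1)^2$ for all $l$, where $L\ge128$ is a large absolute constant.

Informally, the example works as follows. Multiplying $W_l$ by $1+\tau$ changes the penalty by about $\mu R_l^2\tau$. At suitable inputs it changes $z_0$ by about $P_l\tau$, because the layers above amplify the change. The data can therefore resist the penalty while $\mu R_l^2$ is small compared with $P_l$. This is the recursion (2.5).

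The difficulty is that other weights might compensate for the change. To exclude this, the second and third units carry a probe signal. For an input of type $m$, this signal is almost zero below layer $m$, of order one in layer $m$, and saturated above it. Twelve such inputs detect the perturbations that act at that layer, with constants independent of $m$ and $D$.

Table 4.1 compares the resulting exponents with the two simpler estimates.

**Table 4.1** Exponent of $1/\mu$ in the bound for $\|W_l\|$

| | $l=0$ | $l=1$ | $l=2$ | $l=3$ | general $l$ |
|---|---|---|---|---|---|
| Monotone runs, by (1.1) | 1/2 | 1/2 | 1/2 | 1/2 | $1/2$ |
| All runs, by the length of the gradient | 1 | 2 | 4 | 8 | $2^l$ |
| All runs in the limit, sharp | 1/2 | 3/4 | 9/8 | 27/16 | $\frac12(\frac32)^l$ |

## 5 Appendix

Define

$$\varphi(t)=g(t)-g(-2t),\qquad \psi(t)=g(t)+g(-2t),\qquad \gamma(t)=g^{-1}\big(\psi(t)/2\big).$$

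The function $\varphi$ increases from $-1$ to $1$, with $\varphi(0)=0$, $\varphi'>0$ and $1-\varphi(t)\le2e^{-t}$ for $t>0$. Also $|\psi(t)-1|=|g(t)-g(2t)|\le|t|g'(t)$. By (2.1),

$$|\psi(t)-1|\le\tfrac14,\qquad |\psi(t)-1|+|\gamma(t)|\le C\min\{|t|,1/|t|\}. \tag{5.1}$$

**Lemma 5.1** *With $\gamma=\gamma(t)$, the twelve functions*

$$h,\ \ 1,\ \ \varphi(t),\ \ \psi(t),\ \ g'(\gamma),\ \ g'(t),\ \ g'(2t),\ \ \gamma g'(\gamma),\ \ \gamma g'(t),\ \ \gamma g'(2t),\ \ tg'(t),\ \ tg'(2t)$$

*of $(h,t)\in\{0,1\}\times(0,\infty)$ are linearly independent.*

*Proof.* In a linear relation, the coefficient of $h$ is clearly zero. Put $X=e^t$, $u=g(t)=X/(1+X)$ and $v=g(-2t)=1/(1+X^2)$. The six functions

$$1,\quad \varphi=u-v,\quad\psi=u+v,\quad g'(\gamma)=\tfrac14\psi(2-\psi),\quad g'(t)=u-u^2,\quad g'(2t)=v-v^2 \tag{5.2}$$

are rational in $X$, and

$$\gamma=\log\frac{X^3+2X+1}{X^3+2X^2+1}.$$

The relation has the form $F_0+F_1\gamma+F_2\log X=0$, where each $F_i$ is a combination of (5.2). The numerator above has a simple root in $(-\frac12,0)$, where the denominator is positive. Analytic continuation around this root changes $\gamma$ by $2\pi i$ and leaves $\log X$ unchanged, so $F_1=0$. Continuation around $0$ then gives $F_2=0$, and hence $F_0=0$.

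The expressions (5.2) form a basis of the polynomials of degree at most two in $(u,v)$. It remains to show that no nonzero such polynomial vanishes on the curve

$$v=\frac{(1-u)^2}{u^2+(1-u)^2}.$$

This function of $u$ has two simple poles. The coefficient of $v^2$ must vanish, since otherwise a double pole remains. The coefficient of $v$ is affine in $u$ and must vanish at both poles, so it is zero. The remaining polynomial in $u$ is then zero too. ∎

Fix twelve points $(h,t)$ at which the evaluation matrix of these functions is invertible. They are absolute constants. In the next two lemmas $L$ is sufficiently large, the constants do not depend on $L$, and $\varepsilon_l=1/(Ll^2)$. Note that $\sum_{l\ge1}\varepsilon_l\le2/L$.

**Lemma 5.2** *Let $R$ be admissible, let $1\le m\le D+1$, and let $(h,t)$ be one of the twelve points. There is an input $\xi=g(z_{D+1})\in(0,1)^3$ for which $W(R)$ has $z_0=h$ and $z_l=(c_l,s_l,-2s_l)$ for $1\le l\le D+1$, where*

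(a) $\|z_l\|\le(C/L)^{l-m}$ *for $l>m$;*

(b) $s_m=t$ *and* $c_m=\gamma(t)+O(1/L)$*;*

(c) $|c_l|\le C\varepsilon_l$ *and* $s_l\ge1/(C\varepsilon_l)$ *for $1\le l<m$.*

*Proof.* With $c_0=h$, the equations (2.2) become

$$s_l=R_l\varphi(s_{l+1})\quad(1\le l\le D),\qquad g(c_l)=\frac{\psi(s_l)}2+\frac{c_{l-1}}{4R_{l-1}}\quad(1\le l\le D+1).$$

Set $s_m=t$ and solve the first equation in both directions. For $l<m$, induction gives $s_l\ge R_l\varphi(t)\ge t$. For $l>m$, it gives $0<s_l\le Cs_{l-1}/L\le t$.

Now solve the second equation for $l=1,2,\cdots$. If $|c_{l-1}|\le1$, its right side is within $\frac18+\frac1{4L}<g(1)-\frac12$ of $\frac12$. Thus $c_l$ exists, $|c_l|\le1$, and

$$c_l=\gamma(s_l)+O(|c_{l-1}|/R_{l-1}).$$

Together with (5.1), this proves (b) and (c). It also gives $\|z_l\|\le C\|z_{l-1}\|/L$ for $l>m$, which proves (a). ∎

Denote these $12(D+1)$ inputs by $\xi^j$. Let $m(j)$ be the value of $m$ used for $\xi^j$, called its type, and put $\zeta^j=\zeta(\cdot,\xi^j)$. For a direction $H=(H_0,\cdots,H_D)$, write $\partial_H$ and $\partial_H^2$ for derivatives along $W(R)+\tau H$ at $\tau=0$. Set

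$$|H|_\theta=\max_j\theta^{m(j)}|\partial_H\zeta^j|,\qquad S(R)=\sum_{l=0}^D\frac{4^lR_l^2}{P_l}.$$

The next lemma is the key estimate.

**Lemma 5.3** *Let $R$ be admissible and $\theta\in\{\frac12,\frac14\}$. For all $H$, $l$ and $j$,*

$$\|H_l\|\le C\theta^{-l}\frac{R_l}{P_l}|H|_\theta, \tag{5.3}$$

$$|\partial_H^2\zeta^j|\le C\,4^{m(j)}|H|_{1/2}^2. \tag{5.4}$$

*Proof.* **Coordinates.** Since $A,B,M$ are independent, we can write uniquely

$$H_0x=R_0A(x)a_0+B(x)b_{01}+M(x)d_{01},$$

$$P_lH_lx=R_lA(x)a_l+B(x)(b_{l1},R_lb_{l2},R_lb_{l3})+M(x)d_l,\qquad1\le l\le D,$$

with scalars $a_0,b_{01},d_{01}$ and vectors $a_l,b_l,d_l\in\mathbf R^3$. A second subscript denotes a component. Put $a_{D+1}=b_{D+1}=r_{D+1}=0$ and

$$r_l=\tfrac14Tr_{l+1}+d_l,\qquad 1\le l\le D. \tag{5.5}$$

For $1\le m\le D+1$, let

$$V_m=(a_0,\ b_{m-1,1},\ d_{m-1,1},\ r_m,\ a_m,\ b_{m2},\ b_{m3})\in\mathbf R^{11},\qquad N=\max_m\theta^m\|V_m\|.$$

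By these definitions and (5.5), all coordinates $a,b,d,r$ with layer index $l$ are $O(\theta^{-l}N)$. Hence (5.3) will follow from $N\le C|H|_\theta$.

Fix an input of type $m$, with parameters $(h,t)$. Put $p_l=P_l\partial_Hz_l$ and $y_l=P_l\partial_Hx_l=g'(z_l)\circ p_l$, with $p_{D+1}=y_{D+1}=0$. Differentiating (2.2) gives, for $1\le l\le D$,

$$p_l=Ty_{l+1}+c_la_l+\big(\varphi(s_{l+1})b_{l1},\ s_lb_{l2},\ s_lb_{l3}\big)+\psi(s_{l+1})d_l, \tag{5.6}$$

$$p_0=A(y_1)+ha_0+\varphi(s_1)b_{01}+\psi(s_1)d_{01}. \tag{5.7}$$

**Layers $l\ge m$.** For $m<l\le D$, subtracting (5.5) from (5.6) gives

$$\|p_l-r_l\|\le C\|p_{l+1}-r_{l+1}\|+C\big(\|z_l\|+\|z_{l+1}\|\big)\theta^{-l}N.$$

Iterate this inequality and use Lemma 5.2(a). The resulting geometric series has ratio $O(1/L)$, so

$$p_l=r_l+O(\theta^{-l}N/L),\qquad l>m. \tag{5.8}$$

The same subtraction at $l=m$, with Lemma 5.2(b), gives

$$p_m=r_m+\gamma(t)a_m+(0,\ tb_{m2},\ tb_{m3})+O(\theta^{-m}N/L). \tag{5.9}$$

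For $m=D+1$ this holds trivially.

**Layers $1\le l<m$.** By Lemma 5.2(c) and (2.1), both $(1+s_l)g'(s_l)$ and $(1+s_l)g'(2s_l)$ are $O(\varepsilon_l)$. Put $Y_l=4|y_{l1}|+2|y_{l2}|+2|y_{l3}|$, so that $|A(y_l)|\le Y_l$. From (5.6) and $4g'\le1$,

$$4|y_{l1}|\le|p_{l1}|\le Y_{l+1}+C\theta^{-l}N,\qquad |y_{l2}|+|y_{l3}|\le C\varepsilon_l(Y_{l+1}+\theta^{-l}N).$$

Thus $Y_l\le(1+C\varepsilon_l)Y_{l+1}+C\theta^{-l}N$. Since $\sum\varepsilon_l\le2/L$, this and (5.9) imply

$$Y_l\le C\theta^{-m}N,\qquad 1\le l\le m. \tag{5.10}$$

Using $c_l=O(\varepsilon_l)$ and $4g'(c_l)=1+O(\varepsilon_l)$, we now obtain from (5.6)

$$A(y_l)=A(y_{l+1})+\varphi(s_{l+1})b_{l1}+\psi(s_{l+1})d_{l1}+O(\varepsilon_l\theta^{-m}N).$$

**The output.** Sum the last equation over $1\le l<m$ and insert the result in (5.7). When $l+1<m$, both $\varphi(s_{l+1})$ and $\psi(s_{l+1})$ equal $1+O(\varepsilon_{l+1})$. Evaluating $A(y_m)$ by (5.9), we find, with $\gamma=\gamma(t)$,

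$$\begin{aligned}p_0={}&ha_0+\sum_{l=0}^{m-2}(b_{l1}+d_{l1})+\varphi(t)b_{m-1,1}+\psi(t)d_{m-1,1}\\&+4g'(\gamma)(r_{m1}+\gamma a_{m1})-2g'(t)(r_{m2}+\gamma a_{m2}+tb_{m2})\\&-2g'(2t)(r_{m3}+\gamma a_{m3}+tb_{m3})+O(\theta^{-m}N/L).\end{aligned} \tag{5.11}$$

The main term is a combination of the functions in Lemma 5.1. Its coefficients are the same for all twelve inputs of type $m$. Apart from the constant term, they are the entries of $V_m$ up to fixed nonzero factors. Inverting the evaluation matrix and using $\partial_H\zeta=g'(h)p_0$ gives

$$\|V_m\|\le C\max_{m(j)=m}|\partial_H\zeta^j|+C\theta^{-m}N/L.$$

Hence $N\le C|H|_\theta+CN/L$. For large $L$ we get $N\le C|H|_\theta$, which proves (5.3).

**Second derivatives.** Take $\theta=\frac12$. By (5.6) and (5.8)–(5.10),

$$|p_{li}|\le C(1+|z_{li}|)2^{l+m}N,\qquad1\le l\le D.$$

It follows from (2.1) that $\|y_l\|\le C2^{l+m}N$ and $\|g''(z_l)\circ p_l\circ p_l\|\le C4^{l+m}N^2$. Put $w_l=P_l\partial_H^2z_l$, so that $w_D=0$. For $0\le l<D$,

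$$w_l=\frac{W_l}{R_l}\Big(g'(z_{l+1})\circ w_{l+1}+\frac{g''(z_{l+1})\circ p_{l+1}\circ p_{l+1}}{P_{l+1}}\Big)+\frac{2H_ly_{l+1}}{R_l}.$$

Since $\|H_l\|\le C2^lNR_l/P_l$ and $P_l\ge L^l$, we have

$$\|w_l\|\le C\|w_{l+1}\|+C4^{l+m}L^{-l}N^2.$$

For large $L$, iteration gives $|w_0|\le C4^mN^2$. Also $|p_0|\le C2^mN$ by (5.11). Now (5.4) follows from $\partial_H^2\zeta=g'(h)w_0+g''(h)p_0^2$. ∎

The constant $L$ is fixed from now on. Let $\pi_j$ be the probabilities proportional to $4^{-m(j)}$. Since $12\sum_{m\ge1}4^{-m}=4$, we have $\pi_j\ge4^{-m(j)-1}$.

**Lemma 5.4** *There is an absolute constant $\omega\in(0,1)$ with the following property. If $R$ is admissible and $\mu S(R)\le\omega$, then there are targets $O^j\in(0,1)$ for which $W(R)$ is a nondegenerate local minimizer of $F=\sum_j\pi_jf_{\xi^j,O^j}$.*

*Proof.* All functions are evaluated at $W(R)$. By (5.3),

$$|\langle W(R),H\rangle|\le CS(R)\max_j4^{-m(j)}|\langle\nabla\zeta^j,H\rangle|.$$

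By the Hahn–Banach theorem and the duality of $\ell^\infty$ and $\ell^1$, there are numbers $\rho_j$ with

$$2\mu W(R)=\sum_j\rho_j\nabla\zeta^j,\qquad\sum_j4^{m(j)}|\rho_j|\le C\omega.$$

Set $O^j=\zeta^j+\rho_j/\pi_j$. Here $\zeta^j\in\{g(0),g(1)\}$ and $|\rho_j/\pi_j|\le4C\omega$, so $O^j\in(0,1)$ when $\omega$ is small. By construction $\nabla F=0$. By (5.4),

$$\partial_H^2F=\sum_j\pi_j(\partial_H\zeta^j)^2-\sum_j\rho_j\partial_H^2\zeta^j+2\mu\|H\|^2\ge\Big(\frac14-C\omega\Big)|H|_{1/2}^2+2\mu\|H\|^2.$$

This is positive for $H\ne0$ when $\omega$ is small. ∎

We shall use the following elementary fact. If $\alpha_k>0$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$, then

$$u_{k+1}\le(1-\alpha_k)u_k+\alpha_k(b+o(1))\quad\text{implies}\quad\limsup u_k\le b. \tag{5.12}$$

The last lemma is standard.

**Lemma 5.5** *Fix a training set. Suppose that $\nabla E(W^*)=0$ and that $\nabla^2E$ is positive definite on a closed ball centered at $W^*$. There is $\bar\eta>0$ such that one pass through the samples with rate $\eta\le\bar\eta$ maps the ball into itself. If some $W^{nJ}$ lies in the ball and $\eta_n\le\bar\eta$, then* (2.4) *converges to $W^*$.*

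*Proof.* Constants here depend on the training set and the ball. A pass maps $W$ to $W-\eta\nabla E(W)+O(\eta^2)$, and the intermediate iterates stay within $O(\eta)$ of $W$. For small $\eta$, the distance $d$ to $W^*$ is therefore replaced by at most $(1-\nu\eta)d+O(\eta^2)$, with some $\nu>0$. This gives invariance, and (5.12) gives convergence. ∎

We can now prove the theorems.

**Proof of Theorem 3.1** Let $\delta_l$ be the gradient of $\frac12(O-\zeta)^2$ with respect to $z_l$. Then

$$\delta_0=(\zeta-O)g'(z_0),\qquad\delta_l=g'(z_l)\circ(W_{l-1}^T\delta_{l-1}),\qquad\nabla_{W_l}f=\delta_lx_{l+1}^T+2\mu W_l.$$

Put $\Pi_l=\prod_{i<l}(\|W_i\|/4)$. By (2.1),

$$\|\delta_l\|\le\tfrac14\Pi_l,\qquad|\langle\delta_lx_{l+1}^T,W_l\rangle|=|\delta_l\cdot z_l|\le\tfrac14\sqrt q\,\Pi_l. \tag{5.13}$$

Let $K=\sqrt q/(128\mu)$. At a stationary point, (5.13) gives $(\|W_l\|/4)^2\le K\Pi_l$. Induction and (2.5) yield $\|W_l\|\le4K^{e_l}$.

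For the iterates, suppose that (3.1) holds for all layers $i<l$. Then $\Pi_l\le K^{2e_l-1}+o(1)$ along the run, and $\delta_lx_{l+1}^T$ is bounded. With $\eta\to0$ denoting the current learning rate,

$$\|W_l^{k+1}\|^2\le(1-2\mu\eta)^2\|W_l^k\|^2+\tfrac12\eta\big(\sqrt q\,K^{2e_l-1}+o(1)\big).$$

By (5.12), $\limsup\|W_l^k\|^2\le\sqrt q\,K^{2e_l-1}/(8\mu)=16K^{2e_l}$. ∎

**Proof of Theorem 3.2** Set

$$\kappa=\frac{\omega}{2L^2},\qquad\Lambda=L\sqrt{\kappa/\mu}\ge L,\qquad\bar R_l=8(\Lambda/8)^{(3/2)^l}.$$

Since $(3/2)^l\ge1+l/2$ and $\Lambda\ge128$, we have $\bar R_l\ge4^l\Lambda\ge L(l+1)^2$. Thus $\bar R$ is admissible. From $\bar R_{l+1}^2=\bar R_l^3/8$ we get

$$\frac{\bar R_l^2}{\bar R_0\cdots\bar R_{l-1}}=8^{-l}\Lambda^2, \tag{5.14}$$

so $\mu S(\bar R)\le2\mu\Lambda^2=\omega$. Lemma 5.4 gives a function $F$ with the nondegenerate local minimizer $\bar W=W(\bar R)$. Moreover $\|\bar W_l\|\ge\bar R_l\ge8(\kappa/\mu)^{e_l}$. Repeating each sample of type $m$ exactly $4^{D+1-m}$ times gives $E/J=F$, which is the training set in Remark 3.3.

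To obtain binary targets, choose $r\in(0,1]$ so small that $\nabla^2F$ is positive definite on the closed ball $U$ of radius $3r$ about $\bar W$. Call a function *good* if its Hessian is positive definite on $U$ and it has a stationary point at distance less than $r/4$ from $\bar W$. This condition is open in $C^2(U)$, and $F$ is good. The stationary point of a good function satisfies (3.2).

Now $Of_{\xi,1}+(1-O)f_{\xi,0}$ differs from $f_{\xi,O}$ by a constant. Form a training set $\mathcal X$ containing $(\xi^j,1)$ and $(\xi^j,0)$ with rational frequencies sufficiently close to $\pi_jO^j$ and $\pi_j(1-O^j)$. Its mean total error $E/J$ is good. The convergence assertion follows from Lemma 5.5. ∎

**Proof of Theorem 3.3** Let $W^0=W(R)$ with $R_l=L(l+1)^2$. Increase $R_0$ to $\bar R_0$, then $R_1$ to $\bar R_1$, and so on. This traces a compact path $\Gamma$ of admissible networks from $W^0$ to $\bar W$.

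While $R_i$ is increasing, (5.14) gives $R_l^2/P_l\le8^{-l}\Lambda^2$ for $l\le i$. For $l>i$,

$$R_l^2/P_l\le L^2(l+1)^4L^{-l}\le8^{-l}\Lambda^2,$$

because $(l+1)^4\le16^l$ and $128\le L\le\Lambda$. Hence Lemma 5.4 applies at every point of $\Gamma$.

At such a point, the vectors $\nabla f_{\xi^j,0}$ and $\nabla f_{\xi^j,1}$ have a vanishing combination with strictly positive coefficients. Their differences $\nabla\zeta^j$ span the parameter space, by (5.3). Consequently, every unit vector has positive inner product with one of them.

The product of $\Gamma$ and the unit sphere is compact. So there are a finite set $\mathcal S$ of binary samples and numbers $r,\alpha,G>0$ such that

$$\max_{(\xi,O)\in\mathcal S}\langle\nabla f_{\xi,O}(W),e\rangle\ge\alpha,\qquad\max_{(\xi,O)\in\mathcal S}\|\nabla f_{\xi,O}(W)\|\le G \tag{5.15}$$

whenever $\operatorname{dist}(W,\Gamma)\le r$ and $\|e\|=1$. Decrease $r$ so that it also serves in the preceding proof, and let $\mathcal X$ be the training set obtained there.

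Suppose that $Z\in\Gamma$ and $d=\|W-Z\|\in[r/2,r]$. Apply (5.15) with $e=(W-Z)/d$. If $\eta_0\le\alpha r/(2G^2)$, one step with the chosen sample gives

$$\|W-\eta_0\nabla f(W)-Z\|^2\le d^2-2\eta_0\alpha d+\eta_0^2G^2\le d^2-\tfrac12\eta_0\alpha r.$$

Finitely many such steps bring $W$ within $r/2$ of $Z$. Repeat this for successive points of $\Gamma$ spaced at most $r/2$ apart. We obtain a finite list $\mathcal Y$ of samples that moves $W^0$ to within $r/2$ of $\bar W$.

Require also that $\eta_0$ be at most the threshold of Lemma 5.5 for $\mathcal X$ and the ball of radius $r$ about its minimizer. Neither restriction on $\eta_0$ depends on $\mathcal Y$.

The final training set is $\mathcal Y$ followed by many copies of $\mathcal X$. As the number of copies grows, its mean total error tends to that of $\mathcal X$ in $C^2(U)$. Take enough copies to make it good, and let $W^*$ be its minimizer in $U$.

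In the first epoch, $\mathcal Y$ brings the iterate within $r$ of the minimizer for $\mathcal X$. Each copy of $\mathcal X$ preserves this property. The two minimizers are less than $r/2$ apart, so $\|W^J-W^*\|\le2r$, and the ball of radius $2r$ about $W^*$ lies in $U$. Since $\eta_1\le1/\beta$, Lemma 5.5 gives $W^k\to W^*$ for all sufficiently large $\beta$.

Finally, $E(W^0)/J\le\frac12+\mu\|W^0\|^2\le CD^5$, whereas $E(W^*)/J\ge\mu\|W_D^*\|^2$. Together with (3.2), this proves (3.3). ∎
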